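# Sampling Wasserstein Barycenters over Networks with Truly Sublinear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a network of $m$ agents must communicate to draw a point from an approximate semi-discrete Wasserstein barycenter supported on $n$ points. Existing quantized methods need communication at least linear in $n$. We prove that for every accuracy $\varepsilon>0$ there is $\delta>0$, independent of $m$ and of the bounded cost function, such that $O_\varepsilon(mn^{1-\delta})$ messages suffice, each carrying at most one point. We also prove that the exponent must tend to one as $\varepsilon\to0$, already for $O(\log n)$ histograms on a common $n$-point metric space. As a special case of the algorithm, two parties can estimate an optimal transport cost to any fixed additive accuracy by exchanging $O_\varepsilon(n^{1-\delta})$ points.

## 1 Introduction

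The Wasserstein barycenter (WB) averages probability measures in a way that respects the geometry of the underlying space [1]. When the measures are stored on different machines, communication becomes a main cost of computing it. That cost grows with the size $n$ of the support, which for images and high-dimensional data is usually the largest parameter.

Decentralized dual methods exchange vectors of length $n$ [7]. Krawtschenko, Uribe, Gasnikov and Dvurechensky [12] observed that these vectors are probability distributions, and replaced them by a few samples. This makes each message short. The total communication, however, is still of order $mn/\varepsilon^2$ on well-connected networks.

Linear dependence on $n$ is natural if the whole barycenter must be written down. But the guarantee in [12] concerns the *expectation* of the output. It is met by a single random point whose law is an approximate barycenter, and such a point takes only $\log n$ bits to name. We ask whether sampled communication can break the linear barrier for this task, and by how much.

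The main **contributions** of this paper are:

- We give a protocol with truly sublinear communication, $O_\varepsilon(n^{1-\delta(\varepsilon)})$ messages per agent on average, for any number of measures and any bounded costs (Theorem 2).
- We show that no exponent below one works for all fixed accuracies (Theorem 3). This bound holds for arbitrary interactive protocols.
- We obtain a truly sublinear two-party protocol for the optimal transport cost. For Euclidean data its bit complexity does not depend on the dimension (Corollary 1).
- Our main tool is a primal-dual method for sparse barycenter problems whose coordinates can be evaluated locally. The cost is polynomial in the degree and independent of $m$ (Theorem 1).

**Related works:** The distributed methods of [7, 12], and the later study of sampling-based quantization in [14], update all $n$ dual coordinates. Mai et al. [13] construct distributed samplers for couplings and prove Gap-Hamming lower bounds for outputs that certify the cost. Subsampling alone cannot give our result, since even estimating total variation needs $\Omega(n/\log n)$ independent samples [16].

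The closest algorithms come from sublinear-time computation. Bhattacharya, Kiss and Saranurak [4] approximate matching size in time $n^{2-\delta(\varepsilon)}$, and Beretta and Rubinstein [3] do so for transport costs. A corresponding query lower bound for matching is in [2], and optimal local algorithms for bipartite matching are in [6]. These results concern two marginals. The algorithms of [3, 4] inspect entries spread over the whole cost matrix, so they do not bound the number of points exchanged.

We borrow several ideas. From [4] we take the scheme of a constant number of rounds of implicitly represented solutions. The outer loop is the bounded-width approach of [15], with the update of [17]. The sparsification uses Clarkson's sampling argument [5]. The capped, level-by-level sampling is inspired by [10]. The lower bound adapts the junta theorem of [8, 11] to large alphabets, using the density-restoring partition of [9].

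Section 2 states the problem. Section 3 introduces prices and the sampling primitive. Section 4 treats sparse instances, and Section 5 presents the protocol. Section 6 gives the lower bound, and Section 7 discusses open questions. All proofs are in the appendices.

**Notations:** $S_1(n)$ is the probability simplex, $\operatorname{avg}$ is a uniform average, and $|x|$ is the sum of the entries of a nonnegative array. The parameter $\eta$ is a sufficiently small multiple of $\varepsilon$, with $1/\eta$ an integer. The *grid* is the set of multiples of $\eta$. Outside Appendix E, constants in $O(\cdot)$ are absolute. We take $n$ large in terms of $\eta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

## 2 Problem Statement and Results

Consider $m$ agents on a connected graph. Agent $i$ can sample from a measure $\mu_i$ on a space $\mathcal Y$. Let $Z$ be a set of $n$ points, called *sites*, and let $c_i(y,z)\in[0,1]$ be known cost functions. With $\mathcal W_i$ the optimal transport cost for $c_i$, the WB problem is

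$$F^*=\min_{p\in S_1(n)}F(p),\qquad F(p)=\operatorname{avg}_i\mathcal W_i(\mu_i,p).\tag{1}$$

An **$\varepsilon$-sampler** is a protocol after which all agents hold the same random site, whose law $p$ satisfies $F(p)\le F^*+\varepsilon$.

One agent acts as a coordinator, and only this agent needs to know $Z$. A **message** passes between the coordinator and one agent. It contains at most one point of $\mathcal Y$ or $Z$, and $O_\varepsilon(\log(mn))$ further bits. Relaying multiplies the number of messages by at most the diameter of the network.

**Remark 1.** If every agent outputs the Dirac mass at the sampled site, then all expected outputs equal $p$. This is an $\varepsilon$-solution in the sense of [12, Section 4], with zero consensus error. Entropic regularization with parameter $\gamma$ changes (1) by a constant plus a term of size at most $\gamma\ln n$. Our results therefore also cover $\gamma\le\varepsilon/\ln n$, after rescaling $\varepsilon$.

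**Remark 2.** Unlike [12], we transmit points of $\mathcal Y$. This is unavoidable for general costs, since two Dirac measures with arbitrary $0/1$ cost vectors encode set disjointness. For histograms on $Z$, a point takes $\lceil\log_2 n\rceil$ bits.

**Table 1.** Total bits for histograms on $n$ points over an expander network, up to logarithmic factors.

| Method | Communication |
|---|---|
| Accelerated dual method [7], as tabulated in [12] | $mn^{3/2}/\varepsilon$ |
| Quantized dual method [12] | $mn/\varepsilon^2$ |
| Theorem 2 | $O_\varepsilon(mn^{1-\delta(\varepsilon)})$ |
| Lower bound, Theorem 3 | $n^{1-\delta}$ for $\varepsilon=\varepsilon(\delta)$, $m=O_\delta(\log n)$ |

We begin with a standard discretization. Put $N=n\eta^{-3}$. If $m>N$, replace the agents by $N$ independent uniform choices among them, so that from now on $m\le N$. Each agent privately draws $N$ samples, called its *atoms*. Let $\widehat F$ be the objective (1) for these empirical measures, with minimum $\widehat F^*$.

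**Proposition 1.** $\mathbb E\sup_p|\widehat F(p)-F(p)|=O(\eta)$.

Since $F$ is convex, it suffices to build an $O(\eta)$-sampler for $\widehat F$.

## 3 Duality and Local Sampling

### 3.1 Prices for the marginal constraints

Give each atom $y$ of each agent $i$ a price $u_i(y)\in[0,1]$, and write $c_i^u(y,z)=c_i(y,z)+u_i(y)$. For arrays indexed by agents and atoms, let $\langle f,g\rangle=\operatorname{avg}_{i,y}f_i(y)g_i(y)$, with norm $\|\cdot\|$.

We perform $T=\eta^{-9}$ rounds, starting from $u^1=0$. Round $t$ produces loads $g^t\ge0$, a number $\theta_t$ and a vector $p^t\in S_1(n)$. The prices are then updated by

$$u^{t+1}=\operatorname{Proj}_{[0,1]}\big(u^t+\eta^8(g^t-1)\big).\tag{2}$$

The next lemma shows that a round may overload the atoms by a large constant factor. It also shows that the agents need to agree on the barycenter only in expectation.

**Lemma 1.** Suppose that $\|g^t\|^2=O(\eta^{-7})$. Suppose there are random matrices $\pi_i^t\ge0$ with $\sum_z\pi_i^t(y,z)=g_i^t(y)/N$ such that

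1. $\mathbb E\sum_y\pi_i^t(y,z)\le\mathbb E\,p^t(z)$ for all $i,z$;
2. $\mathbb E\operatorname{avg}_i\big[\sum_{y,z}\pi_i^t(y,z)c_i^{u^t}(y,z)+2(1-|\pi_i^t|)\big]\le\mathbb E\theta_t+O(\eta)$;
3. $\mathbb E\theta_t\le\widehat F^*+\mathbb E\langle u^t,1\rangle+O(\eta)$.

Then $\bar p=\mathbb E\operatorname{avg}_tp^t$ satisfies

$$\widehat F(\bar p)-O(\eta)\le\mathbb E\operatorname{avg}_t\big(\theta_t-\langle u^t,1\rangle\big)\le\widehat F^*+O(\eta).$$

The arrays $u^t,g^t,p^t$ are never written down. The coordinator fixes the randomness that defines them and evaluates single coordinates on demand.

### 3.2 Capped sampling

Let $\rho_1,\dots,\rho_s$ be nonnegative vectors on a finite set of items, with $\rho_{r+1}\le3\rho_r$. Later vectors will be more expensive to evaluate, so we sample from $\rho_s$ by filtering through the earlier ones.

A **probe** draws a unit-rate Poisson process on $\{\text{items}\}\times(0,\infty)$. For $r=1,\dots,s$ in turn, it keeps only the points $(v,h)$ with $h\le3^{s-r}\rho_r(v)$. If more than $\eta^{-2}6^{s-r}$ points are kept, it stops and returns *overflow*. After level $s$ it returns *empty* if no point is left. Otherwise it returns the item of the lowest remaining point.

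**Lemma 2.** A probe satisfies

$$\Pr(\text{empty})\le e^{-|\rho_s|},\qquad\Pr(\text{item }v)\le\rho_s(v),\qquad\Pr(\text{overflow})\le\eta^2\sum_{r\le s}2^{r-s}|\rho_r|.$$

For each $r\ge2$ it reads at most $\eta^{-2}6^{s-r+1}$ coordinates of $\rho_r$.

## 4 General Local Primal-Dual Method

A *sparse instance* has a site set $Z'$ with $N\le|Z'|\le2N$. For each agent $i$ it has a bipartite graph $G_i$ between the atoms and $Z'$, of maximum degree at most $B$, with edge costs $\tilde c_i(y,z)\in[0,2]$. Each pair $(i,z)$ also has an *outside option* $\varnothing$, with unlimited capacity and cost $\tilde c_i(\varnothing,z)\in[0,2]$.

A *flow* consists of weights $w(z)\ge0$ and amounts $x_i(y,z)\ge0$ on edges and outside options, with $|x_i(\cdot,z)|\le w(z)$. Its loads are $L_i(y)=\sum_zx_i(y,z)$, and

$$\operatorname{cost}(w,x)=\operatorname{avg}_i\Big[\sum_{y,z}x_i(y,z)\tilde c_i(y,z)+2(|w|-|x_i|)\Big].$$

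A *look-up* at an atom $(i,y)$ or a pair $(i,z)$ returns its incident options and their costs.

> **Algorithm 1: one run with target cost $\theta\in[0,3]$.**
>
> **Initialization.** Set $\beta=2\eta^{-1}\ln B$, $S=\lceil4\eta^{-3}\ln B\rceil$, $w_1(z)=1/B$ and $\lambda_1(i,z)=-\ln(2B)$. All atoms are open. Outside options always stay open.
>
> **For** $s=1,\dots,S$:
>
> 1. Put $\rho_s^i(y,z)=\exp(\lambda_s(i,z)-\beta\tilde c_i(y,z))$ for the open options $y$ of $(i,z)$, and $0$ otherwise.
> 2. Each pair $(i,z)$ probes the vectors $\rho_r^i(\cdot,z)$, $r\le s$. Let $C_s(i,z)$ be the cost of the returned option, or $2$ if none is returned. Set $\lambda_{s+1}=\lambda_s+1$ if the probe is empty, and $\lambda_{s+1}=\lambda_s-\eta$ otherwise.
> 3. Each open atom $(i,y)$ probes the vectors $w_r(\cdot)\rho_r^i(y,\cdot)$, $r\le s$. It closes unless the probe is empty.
> 4. Draw one uniform agent $i_s$. For all $z$, set $w_{s+1}(z)=w_s(z)\big(1+\eta^2(\theta-C_s(i_s,z))\big)$.
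>
> **Output.** $w=\sum_{s\le S}w_s$ and
> $$x_i(y,z)=\sum_{s\le S}w_s(z)\Pr\big(\text{the probe of }(i,z)\text{ at step }s\text{ returns }y\mid\text{earlier steps}\big).$$

All probes use independent randomness. The probed vectors grow by a factor at most $e(1+3\eta^2)\le3$ per step, as Section 3.2 requires.

**Theorem 1.** Let $B\ge n^{\Omega_\eta(1)}$ and $a=\eta^{-4}$. Let $VN$ be the least cost of a flow with $|w|=N$, $w\le B^2$ and $L\le1$. Using $B^a$ look-ups, one can fix $\theta\in[0,3]$ and a flow such that, w.o.p.,

1. $(1-\eta)N\le|w|\le N$, $\;w\le B^a$ and $\|L\|^2=O(\eta^{-7})$;
2. $\operatorname{cost}(w,x)\le(\theta+\eta)N$ and $\theta\le V+O(\eta)$;
3. each of $w(z)$, $x_i(\varnothing,z)$ and $L_i(y)$ can be computed with $B^a$ look-ups.

## 5 Proposed Algorithm and Analysis

Algorithm 2 implements one round of (2). If a site has many cheap atoms, a small sample reveals this, and those atoms become its outside option. The few still cheaper atoms are captured by a sparse graph. Sites that need a very large weight are represented by dummy sites.

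The input is a price array $u$ such that $Q$ messages suffice to fetch any atom and evaluate its price. The coordinator makes all random choices.

> **Algorithm 2: one round.**
>
> **Initialization.** All atoms are *fresh*, all thresholds $d_i(z)$ are $0$, and $D_0=Q$.
>
> **For stages** $j=1,\dots,1/\eta$, put $D=D_{j-1}$, $D_j=D^{100a}$, $B=D^6$, $E=B^{a+1}$ and $\xi=D/D_j$.
>
> 1. **Graph.** Record $d^-=d$. Include each site in a set $R$ independently with probability $D^{-2}$. Send these sites and their thresholds to the agents. Join $y$ to $z$ in $G_i$ if
> $$c_i(y,z)-d_i^-(z)<\min_{z'\in R}\big(c_i(y,z')-d_i^-(z')\big).$$
> Then delete all edges of $G_i$ at sites of degree greater than $B$.
>
> **Repeat Steps 2–5 for $E$ epochs.**
>
> 2. **Thresholds.** Fetch each atom independently with probability $\xi$, and evaluate its price and freshness. Let $\hat n_i(z,v)$ be $1/\xi$ times the number of fetched fresh atoms with $c_i^u(y,z)\le v$. Raise $d_i(z)$ to the least grid value $v\ge d_i(z)$ with $\hat n_i(z,v)\ge D_j$. Let $A_i(z)$ be the set of all fresh atoms with $c_i^u(y,z)\le d_i(z)$.
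> 3. **Sparse flow.** Let $H=\{z:\operatorname{avg}_id_i(z)\le v\}$, for the least grid value $v$ making it nonempty. Add $N$ isolated dummy sites. Apply Theorem 1 with edge costs $c_i^u$, outside costs $d_i(z)$ at real sites, and outside costs $\operatorname{avg}_{z\in H}d_i(z)$ at dummies.
> 4. **Offers.** Select each site $z'$ independently with probability $\xi w(z')$. Put $z=z'$ if it is real, and draw $z$ uniformly from $H$ otherwise. For each $i$, the site $z$ offers to every atom in $A_i(z)$ the amount
> $$\frac{x_i(\varnothing,z')}{\xi\,w(z')\,(1+\eta)\,\hat n_i(z,d_i(z))}.$$
> 5. **Retirement.** An atom accepts its offers of this epoch unless their sum exceeds $4E\eta^{-2}$. It stops being fresh once all its offers in this stage total at least $E\eta^{-2}$.
>
> **Output.** In each epoch, let $\bar w$ be $w$ with the dummy weight spread evenly over $H$. Define $g$, $\theta$ and $p$ by averaging, respectively, $L$ plus the accepted offers, the number from Theorem 1, and $\bar w/|\bar w|$. Average first over epochs and then over stages.

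Offers are not transmitted. The coordinator reconstructs the offers to an atom, and hence its freshness, whenever it knows that atom and its price. After $T$ rounds, it chooses $t$ uniformly, draws a site from $p^t$, and announces it.

**Theorem 2.** For every $\varepsilon\in(0,1/2)$ there is $\delta\ge\exp(-O(\varepsilon^{-11}))$ with the following property. For all $m$, $n$, measures $\mu_i$ and costs $c_i$ with values in $[0,1]$, there is an $\varepsilon$-sampler that uses $O_\varepsilon(mn^{1-\delta})$ messages. Within the same bound, the agents can estimate $F^*$ to additive error $\varepsilon$ with probability at least $2/3$.

**Corollary 1.** Suppose two parties hold measures with at most $n$ atoms each, and the cost takes values in $[0,1]$. They can estimate the optimal transport cost to additive error $\varepsilon$ with $O_\varepsilon(n^{1-\delta(\varepsilon)})$ messages. For $W_1$ or $W_2^2$ on the Euclidean unit ball of any dimension, $O_\varepsilon(n^{1-\delta(\varepsilon)})$ bits suffice with shared randomness.

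## 6 Lower Bound

The exponent in Theorem 2 approaches one as the accuracy improves. This is necessary.

**Theorem 3.** For every $\delta>0$ there is $\varepsilon>0$ such that the following holds for all large $n$. There are a metric on $n$ points, with distances in $\{0,\frac12,1\}$, and a number of agents $m=O_\delta(\log n)$, for which every $\varepsilon$-sampler for histograms on this space uses at least $n^{1-\delta}$ bits in the worst case. This holds on every network, with shared randomness and any number of rounds, even if the agents know their histograms exactly.

The proof makes the barycenter carry out a routing computation. Each agent checks one bit of an error-correcting encoding of the routed data. Thus $O(\log n)$ agents can enforce operations on words of logarithmic length while the required accuracy stays constant.

## 7 Discussion and Future Work

At every fixed accuracy, barycenters can be sampled with a polynomial saving over linear communication, and no single exponent below one serves all accuracies. The result is asymptotic: $\delta(\varepsilon)$ is very small, and we make no claim of practical efficiency. Determining its true order is the main question left open. It would also be useful to remove the coordinator and to reduce the number of rounds of interaction.

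## A Proof of Proposition 1

Kantorovich duality gives

$$\mathcal W_i(\mu,p)=\max_{\lambda\in[0,1]^n}\Big[\sum_z\lambda_zp(z)+\mathbb E_{y\sim\mu}\min_z\big(c_i(y,z)-\lambda_z\big)\Big].$$

The cube has an $\eta$-net in $\ell_\infty$ of size at most $(3/\eta)^n$. By Hoeffding's inequality, replacing $\mu_i$ by $N$ samples causes an expected uniform error of $O\big(\eta+\sqrt{n\ln(3/\eta)/N}\big)=O(\eta)$.

Each $\mathcal W_i(\mu_i,\cdot)$ is $1$-Lipschitz in $\ell_1$, and $S_1(n)$ has an $\eta$-net in $\ell_1$ of size at most $(3/\eta)^n$. The same estimate therefore covers the sampling of agents. ∎

## B Proofs of Lemmas 1 and 2

**Lemma 1.** Expand $\|u^{t+1}-v\|^2$ in (2) and sum over $t$. For every array $v$ with entries in $[0,1]$, this gives

$$\operatorname{avg}_t\langle v-u^t,g^t-1\rangle\le\frac1{2\eta^8T}+\eta^8\,O(\eta^{-7})=O(\eta).$$

Let $\bar\pi_i$ and $\bar g$ be the expected averages of $\pi_i^t$ and $g^t$. Take $v$ to be the indicator of $\bar g>1$. The prices contribute $\langle u^t,g^t\rangle$ to the left side of assumption 2, so

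$$\operatorname{avg}_i\Big[\sum\bar\pi_ic_i+2(1-|\bar\pi_i|)\Big]+\langle(\bar g-1)_+,1\rangle\le\mathbb E\operatorname{avg}_t\big(\theta_t-\langle u^t,1\rangle\big)+O(\eta).$$

Scale down every row of $\bar\pi_i$ whose sum exceeds $1/N$, until its sum is $1/N$. By assumption 1, the marginals are now dominated by the empirical measure and by $\bar p$. Complete the matrix to a coupling, at cost at most one per unit of added mass. This shows that the left side is at least $\widehat F(\bar p)$. The second inequality of the lemma is assumption 3. ∎

**Lemma 2.** The regions $h\le3^{s-r}\rho_r(v)$ decrease with $r$. The number of points in region $r$ is Poisson with mean $3^{s-r}|\rho_r|$. The first two bounds follow by considering region $s$. The third follows from Markov's inequality and a union bound. Level $r$ examines only the points kept at level $r-1$. ∎

## C Proof of Theorem 1

We analyze one run of Algorithm 1 and then select among many runs. Write $W=|w|$ and $\sigma_s=|\rho_s^i(\cdot,z)|$.

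**Locality.** Let $q_s$ bound the look-ups needed to compute the history up to step $s$ of any atom, pair or site. The next state of an atom or pair needs its own history and one probe. The next state of a site needs its own history, and the history and probe of one pair. Each coordinate read by a probe at level $r$ needs at most two further histories up to step $r$. By Lemma 2,

$$q_{s+1}\le1+2q_s+12\eta^{-2}\sum_{r\le s}6^{s-r}q_r.$$

Induction gives $q_s\le(30\eta^{-2})^s$. Each of $w(z)$, $x_i(\cdot,z)$ and $L_i(y)$ is determined by $O(B^2)$ histories. It therefore costs $B^{O(\eta^{-3}\ln(1/\eta))}$ look-ups. All these quantities are at most $BS(1+3\eta^2)^S=B^{O(1/\eta)}$.

**Intensities.** We have $\sigma_1\le1$, and Lemma 2 gives

$$\mathbb E[\sigma_{s+1}\mid\text{past}]\le\sigma_s\big(e^{-\eta}+e^{1-\sigma_s}\big)\le e^{-\eta}\sigma_s+1.$$

Also $w_{s+1}\le(1+3\eta^2)w_s$ and $(1+3\eta^2)e^{-\eta}\le1-\eta/2$. Summing the resulting recursions gives

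$$\mathbb E\sigma_s=O(1/\eta),\qquad\sum_{s\le S}\mathbb E[w_s(z)\sigma_s]=O(1/\eta)\,\mathbb Ew(z).\tag{3}$$

**Loads and closed atoms.** Fix an atom and let $\ell_s=\sum_zw_s(z)\rho_s^i(y,z)$. Lemma 2 gives $L_i(y)\le\sum_s\ell_s$.

The process $\exp(\ell_1+\dots+\ell_s)\,\mathbf 1[\text{open after step }s]$ is a supermartingale. Hence the sum $X$ of the $\ell_s$ over the steps that the atom survives satisfies $\Pr(X\ge v)\le e^{-v}$. Since $\ell_1\le1$ and $\ell_{s+1}\le3\ell_s$, we get $L_i(y)\le1+4X$. Therefore

$$\mathbb E\|L\|^2=O(1).\tag{4}$$

By Lemma 2, the atom closes with probability at most $(1+2\eta^2)\sum_s\mathbb E\ell_s$. Let $\phi$ be the expected fraction of atoms closed at the end. Summing over atoms and using (3),

$$\phi=O(1/\eta)\,\mathbb EW/N.\tag{5}$$

**Cost.** The agent $i_s$ is uniform and independent of the probes. The updates of the weights therefore telescope:

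$$\eta^2\,\mathbb E[\theta W-\operatorname{cost}(w,x)]=\mathbb E|w_{S+1}|-|w_1|\ge-2N/B.\tag{6}$$

**Total weight.** Fix a pair $(i,z)$, and let $c^{\min}(i,z)$ be the least cost of its options that are open at the end. At step $s$, we have $C_s\le c^{\min}+\eta$ except in three cases.

- The probe overflows. By Lemma 2 and (3), this has probability $O(\eta)$.
- It returns an option costing more than $c^{\min}+\eta$. Such an option costs $\eta$ more than the cheapest option open at step $s$. The probability is therefore at most $Be^{-\beta\eta}\,\mathbb E\sigma_s=O(\eta)$.
- It is empty. The number of empty probes is at most $\eta S+\lambda_{S+1}-\lambda_1$. The outside option gives $\lambda_{S+1}\le2\beta+\ln\sigma_{S+1}$. By (3), the expected number is $O(\eta)S$.

Thus $\operatorname{avg}_s\mathbb EC_s(i,z)\le\mathbb Ec^{\min}(i,z)+O(\eta)$.

Let $(w^*,x^*)$ attain $V$. Its loads are at most one, so

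$$\sum_z\frac{w^*(z)}N\operatorname{avg}_i\mathbb Ec^{\min}(i,z)\le V+2\phi.$$

Using $\ln(1+v)\ge v-v^2$, and then Jensen's inequality with $w^*\le B^2$, we obtain

$$\eta^2S\big(\theta-V-2\phi-O(\eta)\big)\le\sum_z\frac{w^*(z)}N\,\mathbb E\ln\frac{w_{S+1}(z)}{w_1(z)}\le\ln\frac{2B^3\,\mathbb EW}N.$$

Suppose $\theta\ge V+C_0\eta$, for a large absolute constant $C_0$. If $\mathbb EW<\eta^2N$, then $\phi=O(\eta)$ by (5). The left side is then at least $\eta^3S\ge4\ln B$, while the right side is at most $3\ln B$. This contradiction proves

$$\mathbb EW\ge\eta^2N.\tag{7}$$

**Selecting a run.** Define the score of a run as

$$\frac{(\theta+\eta)W-\operatorname{cost}(w,x)}N-\eta^4\|L\|^2.$$

For $\theta\ge V+C_0\eta$, its expectation is at least $\eta^3/2$ by (4), (6) and (7). It is bounded by $B^{O(1/\eta)}$, so it exceeds $\eta^3/4$ with probability at least $B^{-O(1/\eta)}$.

Make $B^{O(1/\eta)}$ independent runs for each grid value $\theta\in[0,3]$. Estimate each score to within $\eta^3/20$ by evaluating $B^{O(1/\eta)}$ random pairs and atoms. Among the runs with estimated score at least $\eta^3/5$, take one with the least $\theta$. W.o.p. it exists, has $\theta\le V+O(\eta)$, and has score at least $\eta^3/10$. Consequently

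$$W\ge\eta^3N/40,\qquad\operatorname{cost}(w,x)\le(\theta+\eta)W,\qquad\|L\|^2\le4\eta^{-4}W/N.$$

By sampling, find $\widehat W\in[W,(1+\eta)W]$, and multiply the flow by $N/\widehat W$. Now $\|L\|^2\le4\eta^{-4}N/W=O(\eta^{-7})$, and the other bounds follow. For small $\eta$, all exponents of $B$ above are at most $a$. ∎

## D Proofs of Theorem 2 and Corollary 1

Set $\delta=\frac13(100a)^{-T/\eta}$ and $Q=\lceil n^\delta\rceil$ in the first round. Each later round uses the last $D_j$ of the preceding round as its $Q$. Then $n^\delta\le D_j\le\sqrt N$ throughout. If $n$ is bounded in terms of $\varepsilon$, the agents simply send all their atoms.

We use polynomially many events that hold w.o.p. If a step cannot be executed or exceeds its message budget, the protocol stops with an arbitrary site. All quantities are polynomially bounded, so failures change expectations by $n^{-\omega(1)}$. We absorb this in $O(\eta)$.

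### D.1 Invariants

Let $n_i(z,v)$ be the true count estimated in Step 2. Since $\xi D_j=D\ge n^\delta$, Chernoff's bound gives $|\hat n_i-n_i|\le\frac\eta4\max(n_i,D_j)$ w.o.p. The following statements hold by induction over epochs.

**(I1)** At most $2\eta N$ atoms of each agent are retired. In particular, Step 2 always finds a threshold $d_i(z)\le2$.

**(I2)** $|A_i(z)|/\hat n_i(z,d_i(z))\in[1-\eta,1+\eta]$.

**(I3)** During stage $j$, at most $2D_j$ fresh atoms have $c_i^u(y,z)\le d_i(z)-\eta$.

Statement (I2) follows from $\hat n_i\ge D_j$. Statement (I3) holds when a threshold is raised, and retirements preserve it. For (I1), each selected site offers at most $1/\xi$ to an agent by (I2), and w.o.p. at most $2\xi N$ sites are selected per epoch. A stage thus offers at most $2NE$ and retires at most $2\eta^2N$ atoms.

In Step 1, an atom has degree above $D^3$ only if $R$ misses the first $D^3$ sites in its order. This has probability at most $e^{-D}$. The graphs therefore have degree at most $B$ w.o.p.

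### D.2 The assumptions of Lemma 1

Let $\pi_i$ be $1/N$ times the average of the edge flows plus the accepted offers. Its row sums are $g_i/N$. In a stage, an atom accepts at most $5E\eta^{-2}$. Theorem 1 and convexity then give $\|g\|^2=O(\eta^{-7})$.

**Assumption 1.** Spread the outside flow of the dummies evenly over $H$, and call the resulting outside flow $\bar x_i(\varnothing,z)$. This preserves its cost. Condition on everything before Step 4. By (I2), the expected total offered by $z$ to agent $i$ lies between $(1-2\eta)\bar x_i(\varnothing,z)$ and $\bar x_i(\varnothing,z)$. The expected mass placed at $z$ is therefore at most $\bar w(z)\le N\bar w(z)/|\bar w|$.

**Assumption 2.** An offer from $z$ has priced cost at most $d_i(z)$, which is the outside cost. By Theorem 1, it remains to show that the rejected offers to an agent in a stage have expected total $O(\eta)NE$.

Call an atom *hot* in an epoch if its conditional expected offer exceeds $2E\eta^{-2}$. Offers arising from different sites $z'$ are independent, and each is at most $1/(\xi D_j)\le1$. By Chernoff's bound, w.o.p. only hot atoms reject, and every hot atom retires.

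Let $f_k(z)$ be the hot fraction of $A_i(z)$ in epoch $k$. It is determined before Step 4, so the conditional expected rejected amount is at most $\sum_z\bar w_k(z)f_k(z)$. While $d_i(z)$ stays constant, $A_i(z)$ loses at least the fraction $f_k(z)$ in epoch $k$. There are $O(1/\eta)$ threshold values, so

$$\sum_kf_k(z)=O(\eta^{-1}\ln N).$$

The grid value defining $H$ never decreases, and $H$ only shrinks while that value is fixed. A harmonic sum gives

$$\sum_z\max_k\bar w_k(z)\le nB^a+N\sum_z\max_k\frac{\mathbf 1[z\in H_k]}{|H_k|}\le nB^a+O(N\eta^{-1}\ln n).$$

The product of the last two bounds is at most $\eta NE$, because $E=B^{a+1}$.

**Assumption 3.** Fix a minimizer $p^*$ of $\widehat F$ and optimal couplings, scaled so that each atom has mass one. Their average priced cost is $N(\widehat F^*+\langle u,1\rangle)$. Let $d^+$ be the thresholds at the end of stage $j$, and put

$$\Gamma_j=\operatorname{avg}_i\sum_zp^*(z)\big(d_i^+(z)-d_i^-(z)\big).$$

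These terms telescope, so $\sum_j\Gamma_j\le2$.

Call $(y,z)$ *cheap* if $y$ is fresh at the start of the stage and $c_i^u(y,z)\le d_i^-(z)-\eta$. By (I3), each site is in at most $2D$ cheap pairs for each agent. In the first stage there are none.

Suppose $y$ forms no cheap pair with a site of $R$. Then all its cheap pairs satisfy the inequality in Step 1, because the price $u_i(y)$ does not affect the order of the sites. The expected number of remaining atoms is at most $2nD/D^2$. At most $ND^3/B$ sites have their edges deleted, and this affects the cheap pairs of at most $2N/D^2$ further atoms. Hence cheap pairs missing from $G_i$ carry expected mass $O(N/D)$ in the optimal coupling.

In any epoch of the stage, keep the optimal mass lying on $G_i$ and move the rest to the outside options. Retired atoms and missing cheap pairs add $O(\eta)N$ to the expected cost. For every other moved pair,

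$$d_i(z)\le c_i^u(y,z)+\eta+d_i^+(z)-d_i^-(z).$$

It remains to handle sites with $Np^*(z)>B^2$. At such a site, each agent has at most a fraction $1/B$ of the weight on edges. A dummy has average outside cost at most $\operatorname{avg}_id_i(z)+\eta$. Spreading the weight of all these sites evenly over the dummies therefore adds at most $\eta+2/B$ per unit.

The resulting flow is admissible in the definition of $V$. Thus

$$\mathbb EV\le\widehat F^*+\mathbb E\langle u,1\rangle+\mathbb E\Gamma_j+O(\eta).$$

Theorem 1 and averaging over the $1/\eta$ stages prove assumption 3.

Lemma 1 and Proposition 1 now show that the protocol is an $O(\eta)$-sampler. They also show that $\theta_t-u_i^t(y)$, for uniform $t,i,y$, is a bounded variable with mean $F^*\pm O(\eta)$. Averaging $O(\varepsilon^{-2})$ independent executions estimates $F^*$.

### D.3 Communication

For a look-up at $(i,z)$, the coordinator sends $z$ and $d_i^-(z)$. The agent, who has stored $R$ and its thresholds, returns the at most $B$ neighbors. The coordinator then evaluates their prices.

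For a look-up at an atom, the coordinator fetches it, evaluates its price and computes its at most $D^3$ candidate sites. It asks the agent which of them have degree above $B$. Either kind of look-up takes at most $D^8$ messages.

W.o.p., Step 1 takes $O(mN/D^2)$ messages. In each epoch:

- Step 2 takes $O(m\xi NQ)$ messages.
- Step 3 takes at most $B^aD^8$ messages.
- Step 4 takes $O(m\xi NB^{2a}D^8)$ messages. It proposes each site with probability $\xi B^a$, evaluates it, and keeps it with probability $w/B^a$.

Since $E=D^{6a+6}$, $\xi=D^{1-100a}$ and $D_j\le\sqrt N$, a stage takes $O(mN/D)$ messages.

Evaluating one coordinate of the next price array requires the old price and the load $L_i(y)$ of every epoch. The offers need no further messages. The total is $Q+\sum_jEB^aD^8$, which is at most the last $D_j$. This justifies the choice of $Q$ in the next round.

The final site is obtained by choosing a round, a stage and an epoch, and rejection sampling from $w$. This takes at most $\sqrt N$ messages w.o.p. The whole protocol uses $O_\eta(mn^{1-\delta})$ messages, with $\ln(1/\delta)=O(\eta^{-10}\ln(1/\eta))$. This proves Theorem 2. ∎

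**Corollary 1.** Let the holder of $\nu$ be the coordinator. Take $Z=\operatorname{supp}\nu$, and give this party the cost $\mathbf 1[y\ne z]$. Then $2F(p)=\mathcal W(\mu,p)+\operatorname{TV}(p,\nu)$. Its minimum is $\mathcal W(\mu,\nu)$, since $\mathcal W$ is $1$-Lipschitz in total variation.

For Euclidean data, apply a shared Johnson–Lindenstrauss projection to dimension $O(\varepsilon^{-2}\log n)$, round the coordinates, and rescale and truncate the cost to $[0,1]$. Each point then takes $O_\varepsilon(\log^2n)$ bits. This factor is absorbed by decreasing $\delta$. ∎

## E Proof of Theorem 3

Fix an integer $k>\max(4/\delta,2)$ and a small negative power of two $\alpha$, chosen below. Let $\Sigma=\mathbb F_\Delta$, where $\Delta$ is a power of two tending to infinity. Put $M=\Delta^k$, $P=\alpha M$ and $q=\Delta^{k+1}$. Constants may now depend on $k$ and $\alpha$, except that $C_k$ depends on $k$ only.

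### E.1 A hard two-party problem

There are $k$ groups of $P$ *sources*. Each source has a *label* in $\mathbb F_q\cong\Sigma^k\times\Sigma$, consisting of a destination and a payload.

For $s\in\{0,1\}$, define a distribution $\mathcal D_s$ on labelings as follows. Choose a uniform set of $P$ destinations. Match each group to it by an independent uniform bijection. At each destination, choose the $k$ payloads uniformly subject to their sum being $s$.

For each source, Alice and Bob receive vectors $x,y\in\Lambda=\mathbb F_q^{60}$. These are uniform subject to $x\cdot y$ being the label.

**Lemma E1.** Consider a deterministic protocol using $\ell\ge1$ bits. Its rectangles can be partitioned into pieces, each with a partial labeling $\kappa$ and a weight $\omega\ge0$, such that for every labeling $\zeta$,

$$\Pr(\text{piece}\mid\zeta)=(1+o(1))\,\omega\,\mathbf 1[\zeta\text{ extends }\kappa].$$

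The pieces whose $\kappa$ fixes more than $\ell$ labels have total probability $o(1)$ given $\zeta$. Both error terms are uniform.

*Proof.* Call a set *dense* if, under its uniform distribution, each value on each set $I$ of free coordinates has probability at most $|\Lambda|^{-0.9|I|}$.

A *phase on $X$* refines a rectangle $X\times Y$ as follows. While a part $X'$ of $X$ remains, choose a maximal $I$ and a value on $I$ violating the density of $X'$. Split off the elements with that value. If $X'$ is dense, take $I=\emptyset$ and split off all of it. By maximality, each part is dense outside $I$. For each part, split $Y$ according to its values on $I$, and declare $I$ fixed.

Alternate phases on $X$ and $Y$. Stop when a phase other than the first fixes nothing. Both sides are then dense. The fixed coordinates determine $\kappa$. Writing $|\kappa|$ for their number, there were at most $|\kappa|+2$ phases.

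Let $\Phi\le1$ be the product of the densities of $X$ and $Y$ in their free coordinates. In a phase on $X$, the density of $X$ is multiplied by at least $\varphi|\Lambda|^{0.1|I|}$, where $\varphi=|X'|/|X|$. For a uniform input, $\mathbb E\varphi^{-1/2}\le\int_0^1v^{-1/2}dv=2$. The density of $Y$ is multiplied by $\psi=\Pr(y_I)|\Lambda|^{|I|}$, and $\mathbb E\psi^{-1/2}\le1$ by Cauchy–Schwarz.

Since $|\Lambda|^{0.05}=q^3$, the quantity $\Phi^{-1/2}q^{3|\kappa|}2^{-\#\text{phases}}$ is a supermartingale. Summing over the at most $2^\ell$ protocol rectangles gives, for uniform inputs,

$$\mathbb E(q^3/2)^{|\kappa|}\le4\cdot2^{\ell/2}.\tag{8}$$

On a piece, consider a character of the free labels with support $I\neq\emptyset$. As a function of $(x_I,y_I)$ it is a Hadamard matrix, of norm $|\Lambda|^{|I|/2}$. By density, its mean has absolute value at most $|\Lambda|^{-0.4|I|}=q^{-24|I|}$. There are at most $q$ sources, so Fourier inversion shows that the free labels are pointwise uniform up to a factor $1+O(q^{-22})$.

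The same holds on the whole input space. Bayes' rule now gives the first claim, with $\omega$ equal to $q^{|\kappa|}$ times the uniform measure of the piece. By (8), the pieces with $|\kappa|>\ell$ have total weight at most $4\cdot2^{\ell/2}(2/q^2)^\ell=o(1)$. ∎

**Lemma E2.** A protocol using $\ell=\Delta^{k-2}$ bits distinguishes $\mathcal D_0$ from $\mathcal D_1$ with advantage $o(1)$.

*Proof.* We may fix the randomness of the protocol and apply Lemma E1. Say that $\kappa$ is *complete at $v$* if it gives destination $v$ to a source in every group. If $\kappa$ is nowhere complete, it has the same probability under $\mathcal D_0$ and $\mathcal D_1$. It suffices to bound the probability of the complete pieces with $|\kappa|\le\ell$.

Fix $s$ and $v$. Let $\kappa$ be complete at $v$, with $|\kappa|\le\ell$ and positive probability. Let $\kappa^-$ omit its $k$ labels with destination $v$. Given $\kappa^-$, the unspecified sources can be permuted freely within each group without changing the distribution. Hence

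$$\Pr_{\mathcal D_s}(\kappa)\le(P-\ell)^{-k}\Delta^{-(k-1)}\Pr_{\mathcal D_s}(\kappa^-).$$

Obtain $\zeta'$ from a sample of $\mathcal D_s$ by overwriting each label independently with probability $1/(2\ell)$, using destination $v$ and a uniform payload. Then

$$\Pr(\zeta'\text{ extends }\kappa)\ge\tfrac12(2\ell\Delta)^{-k}\Pr_{\mathcal D_s}(\kappa^-).$$

Lemma E1 holds for every labeling, so $\sum_{\text{pieces}}\omega\Pr(\zeta'\text{ extends }\kappa)\le2$. The pieces under consideration that are complete at $v$ therefore have total probability $O(\Delta(\ell/P)^k)$ under $\mathcal D_s$. Summing over the $M$ values of $v$ gives $O(\Delta^{1-k})=o(1)$. ∎

### E.2 A routing circuit

We use circuits with a bounded number of *gate types* and *wire types*. There is one gate or wire of each type at each address in $\Sigma^k$. The rules are as follows.

- Wires carry symbols of $\Sigma\cup\{\bot\}$. Each wire type is read by exactly one gate type, at the same address. A gate reads one or two wires.
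- A wire type is either an input of Alice, an input of Bob, or *internal*. An internal type is written by one gate type, which precedes its reader in a fixed order.
- A gate reading $\bot$ writes nothing. Otherwise it writes one symbol on one wire of each of its output types. The symbol and the address are fixed functions of the gate's address and inputs.
- An unwritten internal wire carries $\bot$. If a wire is written several times, the writer with the least address wins. Let $\chi$ count the losing writes.

Place the sources of each group at the addresses whose first digit lies in a fixed set of size $\alpha\Delta$. At other addresses the inputs are $\bot$. Each group has its own gate and wire types.

The circuit first computes the $k+1$ digits of each label. An inner product in $\mathbb F_q^{60}$ takes $C_k$ operations over $\Sigma$. It then routes the labels in $k$ steps. Step $j$ replaces digit $j$ of the current address by digit $j$ of the destination. To do so, it copies that destination digit $k+1$ times and moves each digit of the label by a two-input gate. All digits of a label win or lose together. Finally, at each address, the circuit adds the $k$ arriving payloads and passes the sum to an *output gate*.

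Two routes of one group meet at step $j$ only if their sources share the last $k-j$ digits and their destinations share the first $j$ digits. For a given source, fewer than $\alpha\Delta^j$ others satisfy the first condition. Each satisfies the second with probability at most $\Delta^{-j}$.

Thus, with probability at least $0.99$, at most $100k^2\alpha P$ labels are lost. In that event, for small $\alpha$, we have $\chi\le C_k\alpha P$, at least $0.9P$ output gates read $s$, and all other output gates read $\bot$.

### E.3 Encoding the circuit as a barycenter

Create a *state point* for each gate and each tuple of symbols it might read. Add a *filler point* for each internal wire, and one *spare point*. Call all of these *ordinary points*.

We scale measures to total mass $\Omega$, equal to $M$ times the number of gate and wire types. The intended measure $p^\circ$ puts mass one on the true state of each gate and on the filler of each unwritten wire. The remaining mass is on the spare point.

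Fix a binary code $\operatorname{Enc}$ on $\Sigma\cup\{\bot\}$ of length $m_0=\Theta(\log\Delta)$ and relative distance at least $1/4$. There are $h\le C_k$ classes of $m_0$ agents each. Every agent has its own set of atoms and a public map $f$ from ordinary points to these atoms. Points not mentioned below are mapped to an atom $*$, which also holds the rest of the agent's mass.

**Gate class.** The map sends each state point to an atom representing its gate. These atoms have mass one.

**One class for each wire type.** Its $i$-th agent has atoms $(v,0)$ and $(v,1)$ for each address $v$. For the wire of this type at $v$:

- a state writing the symbol $b$ maps to $(v,\operatorname{Enc}(b)_i)$;
- the filler maps to $(v,\operatorname{Enc}(\bot)_i)$;
- a state reading the symbol $b$ maps to $(v,1-\operatorname{Enc}(b)_i)$.

For an internal wire, both atoms have mass one. For an input wire carrying $b$, the atom $(v,1-\operatorname{Enc}(b)_i)$ has mass one and the other has mass zero. Each agent's measure thus depends on the input of at most one of Alice and Bob.

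The metric space consists of the ordinary points and all atoms. An ordinary point is at distance $1/2$ from each of its images. All other distinct points are at distance $1$. There are $O(\Delta^{k+2})$ points. Given $n$, take $\Delta$ as large as possible and pad the space to $n$ points. Then $\Delta=\Theta(n^{1/(k+2)})$ and $m=hm_0=\Theta(\log n)$.

Extend each map $f$ by sending the non-ordinary points to an extra symbol of mass zero. Define

$$\operatorname{err}(p)=\sum_{\text{classes}}\operatorname{avg}_i\|f_{i\#}p-\mu_i\|_1.$$

The cost from an atom $y$ of agent $i$ to a point $z$ is $\frac12+\frac12\mathbf 1[f_i(z)\ne y]$, unless $z=y$. Different agents have disjoint atom sets. Hence

$$F(p/\Omega)\ge\frac12+\frac{\operatorname{err}(p)}{4h\Omega}-\frac1m,\qquad F(p^\circ/\Omega)=\frac12+\frac{\operatorname{err}(p^\circ)}{4h\Omega}.\tag{9}$$

Only losing writes make $p^\circ$ violate a marginal, so $\operatorname{err}(p^\circ)\le2\chi$.

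**Lemma E3.** For every measure $p$ of mass $\Omega$, the $\ell_1$ distance between $p$ and $p^\circ$ on the state points is at most $C_k\mathcal E$, where $\mathcal E=\operatorname{err}(p)+\operatorname{err}(p^\circ)$.

*Proof.* Put $\nu=p-p^\circ$. In each class, $\operatorname{avg}_i\|f_{i\#}\nu\|_1\le\mathcal E$. In particular $\sum_G|p(G)-1|\le\mathcal E$, where $p(G)$ is the total mass on the states of gate $G$. Let $e_\tau$ be the $\ell_1$ norm of $\nu$ on the states of gate type $\tau$.

Fix a wire type. Suppose its wire at $v$ truly carries $b$ and is read by $G$. Let $r_v$ be the $p$-mass of the states of $G$ that read another symbol on this wire. Let $r_{v,i}$ be the part of this mass for which the codeword differs from $\operatorname{Enc}(b)$ at position $i$. Then $\operatorname{avg}_ir_{v,i}\ge r_v/4$. There are two cases.

- If the wire is an input or is written, the $\nu$-mass at $(v,\operatorname{Enc}(b)_i)$ equals $r_{v,i}$, plus a nonnegative filler term, plus the contribution of writers.
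- If it is an unwritten internal wire, the $\nu$-mass at $(v,1-\operatorname{Enc}(\bot)_i)$ equals $p(G)-1-r_{v,i}$, plus the contribution of writers.

Summing over $v$ and averaging over $i$ gives $\sum_vr_v\le4(2\mathcal E+e_{\tau'})$. Here $\tau'$ is the writing type, and the last term is absent for inputs.

The $\ell_1$ error at a gate is at most $|p(G)-1|$ plus twice the mass on its wrong states. Therefore

$$e_\tau\le33\,\mathcal E+16\max_{\tau'<\tau}e_{\tau'},$$

with an empty maximum read as zero. Induction over the gate types finishes the proof. ∎

### E.4 Conclusion

Let $p/\Omega$ be the law produced by an $\varepsilon$-sampler. By (9),

$$\mathcal E\le4\chi+4h\Omega(\varepsilon+1/m).$$

Choose $\alpha$ small in terms of $k$, and then $\varepsilon$ small in terms of $k$ and $\alpha$. On the event of Section E.2, and for large $n$, Lemma E3 bounds the distance between $p$ and $p^\circ$ on the state points by $P/10$.

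A sample is then the state of an output gate reading $s$ with probability at least $0.8P/\Omega$. It is the state of an output gate reading $1-s$ with probability at most $0.1P/\Omega$. The ratio $P/\Omega$ is a positive constant, so a constant number of independent executions determines $s$ with probability at least $0.9$.

Alice and Bob can simulate these executions by dividing the agents between them. By Lemma E2, the sampler must use at least a constant times $\Delta^{k-2}=\Theta\big(n^{(k-2)/(k+2)}\big)$ bits. Since $k>4/\delta$, this exceeds $n^{1-\delta}$ for large $n$. ∎
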